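\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\TL}{\mathcal T^{\Lambda}}
\newcommand{\one}{\mathbf 1}
\newcommand{\lb}{[\![}
\newcommand{\rb}{]\!]}
\newcommand{\pV}{{}^{p}V}
\newcommand{\bphi}{\overline\phi}

\title{Optimal Stopping of Arbitrary Nonnegative Reward Families\\
in Predictable and Meyer Frameworks}
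\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite horizon optimal stopping for an admissible family of
nonnegative rewards indexed by predictable stopping times, or by the stopping
times of a Meyer $\sigma$-field. Without any regularity, aggregation or
integrability assumption, we prove that the value is the expected reward at a
divided stopping time plus an explicit tail term. When the value is finite, we
determine exactly when this term vanishes. Under the same assumption we
construct, for each $\alpha<1$, one stopping region whose entry times are
allowed stopping times and earn the fraction $\alpha$ of the value from every
starting time, and we locate the points at which such a region must accumulate.
\end{abstract}

\section{Introduction}

Optimal stopping in continuous time was placed within the general theory of
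processes by Mertens \cite{Mer}, Bismut and Skalli \cite{BS} and Maingueneau
\cite{Mai}. An irregular reward need not have an optimal stopping time.
El Karoui \cite{EK} showed that the value is nevertheless attained if one may
also stop just before or just after a stopping time. Her theorem on these
\emph{divided stopping times} applies to nonnegative processes of class (D)
which are measurable for a Meyer $\sigma$-field. We refer to Bank and Besslich
\cite{BB} for a modern account, and to Pennanen and Perkki\"o \cite{PP} for a
related relaxation. Irregular rewards under nonlinear expectations were studied
by Grigorova, Imkeller, Ouknine and Quenez \cite{GIOQ}. Recently Elmansouri,
Ouknine and Ouknine \cite{EOO} obtained optimal divided times for Lipschitz
drivers and Meyer measurable obstacles with a square integrable supremum.

In these results the reward is a process. Families of random variables indexed
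by stopping times, studied by Dellacherie and Lenglart \cite{DL}, are more
general, and Kobylanski and Quenez \cite{KQ} solved the stopping problem for
families which are upper semicontinuous in expectation. Bouhadou and Ouknine
\cite{BO} took up the predictable problem
\[
V_p(S)=\esssup_{\tau\ge S,\ \tau\text{ predictable}}E[\phi(\tau)\mid\F_{S-}].
\]
From Maingueneau's penalization they build a time $\hat\tau=\hat\tau(S)$ and a
partition $(H^-,H,H^+)$ of $\Omega$. Their main result, the last lemma of
\cite{BO}, is
\begin{equation}\label{old}
V_p(S)=E\big[\phi(\hat\tau^-)\one_{H^-}+\phi(\hat\tau)\one_H
+\phi(\hat\tau^+)\one_{H^+}\,\big|\,\F_{S-}\big].
\end{equation}
There the family has left and right limits, is right upper semicontinuous in
expectation, and satisfies $V_p(0)<\infty$. The proof also uses uniform
integrability. Example \ref{ex:defect} shows that $V_p(0)<\infty$ cannot
replace it.

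Our first aim is to remove all of these assumptions. We prove in Theorem
\ref{thm:main} that every admissible family with values in $[0,\infty]$
satisfies
\begin{equation}\label{new}
V_p(S)=E\big[\bphi(\hat\tau-)\one_{H^-}+\phi(\hat\tau)\one_H
+\bphi(\hat\tau+)\one_{H^+}\,\big|\,\F_{S-}\big]+\beta(S).
\end{equation}
Here $\bphi(\hat\tau\pm)$ are essential upper limits, which exist for every
family, and
\[
\beta(S)=\lim_{K\to\infty}\ \esssup_{\tau\ge S,\ \tau\text{ predictable}}
E\big[\phi(\tau)\one_{\{\phi(\tau)>K,\ \tau\prec\delta\}}\,\big|\,\F_{S-}\big],
\]
where $\tau\prec\delta$ means that $\tau$ comes strictly before the divided time
$\delta=(\hat\tau;H^-,H,H^+)$. The proof is given for any Meyer $\sigma$-field.
For uniformly integrable families $\beta=0$. One then recovers \eqref{old} under
the assumptions of \cite{BO}, and El Karoui's formula when the reward is a
process. If $V_p(0)<\infty$, then $\beta(S)=0$ exactly when some divided time is
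optimal, and $E[\beta(S)]$ is the least mass that a maximizing sequence sends to
infinity (Corollary \ref{cor:criterion}). Correction terms of this kind are
known for call-type payoffs in strict local martingale models; see Bayraktar,
Kardaras and Xing \cite{BKX} and Kardaras, Kreher and Nikeghbali \cite{KKN}.
Unlike \cite{GIOQ,EOO}, we treat only linear expectations.

Our second aim concerns a difficulty discussed in \cite{BO}: the penalized
times need not be predictable, so they do not provide nearly optimal predictable
rules. Suppose that $V_p(0)<\infty$ and $0<\alpha<\gamma<1$, and let $V$ be the
value process. Theorem \ref{thm:region} gives a single predictable set $\Gamma$
whose entry time $D_\Gamma(S)$ is predictable and satisfies
\[
E[\phi(D_\Gamma(S))\mid\F_{S-}]\ge\alpha V_p(S)
\qquad\text{for every predictable }S.
\]
This set is well ordered and accumulates only at times where
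$V_t\le\gamma V_{t-}$. Conversely, every stopping region with this performance
accumulates wherever $V_t<\alpha V_{t-}$. If in addition the reward is left
upper semicontinuous and strictly positive at the horizon, $\Gamma$ can be taken
almost surely finite. Strategies which are nearly optimal from all initial
positions go back, in discrete time, to Ornstein \cite{Orn} and to Dubins and
Sudderth \cite{DS}. We borrow from them the use of a relative error and the
idea of improving a plan when it ceases to be good.

Sections 2 and 3 contain the definitions and the properties of the value
function that we need. The regions are built in Section 4. In Section 5 we prove
\eqref{new} and show that, for a finite value, one sequence of regions
approximates the divided time from every starting time.

\medskip\noindent\textbf{Notation and terminology.}
We fix $T\in(0,\infty)$ and a space $(\Omega,\F,(\F_t),P)$ satisfying the usual
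conditions, with $\F_0$ trivial and $\F_t=\F_T$ for $t\ge T$. We write
$\mathcal T_0$ for the stopping times with values in $[0,T]$, ${}^pZ$ for the
predictable projection of $Z$, and $\tau_A$ for the time equal to $\tau$ on $A$
and to $\infty$ elsewhere. Relations between random variables hold almost
surely, and those between processes or random sets hold up to evanescence.

Let $\Lambda$ be a \emph{Meyer $\sigma$-field} \cite{Len} on
$\Omega\times[0,T]$: it is generated by c\`adl\`ag processes and lies between
the predictable $\sigma$-field $\mathcal P$ and the optional one. A
\emph{$\Lambda$-time} is a stopping time with values in $[0,T]\cup\{\infty\}$
whose graph $\lb\tau\rb$ belongs to $\Lambda$. We write $\TL_S$ for the
$\Lambda$-times with $S\le\tau\le T$, and $\G_\tau$ for the $\sigma$-field
generated by the $Z_\tau$, with $Z$ being $\Lambda$-measurable. Then
$\F_{\tau-}\subset\G_\tau\subset\F_\tau$, and $\G_\tau$ increases with $\tau$.
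The $\Lambda$-times are stable under $\wedge$, $\vee$ and $\tau\mapsto\tau_A$
for $A\in\G_\tau$. The setting of \cite{BO} is $\Lambda=\mathcal P$. In that
case the $\Lambda$-times are the predictable times and $\G_\tau=\F_{\tau-}$.

\section{Formulation}

\begin{definition}
A family $(\phi(\tau),\ \tau\in\TL_0)$ is \emph{admissible} if each $\phi(\tau)$
is $\G_\tau$-measurable with values in $[0,\infty]$, and
$\phi(\tau)=\phi(\tau')$ on $\{\tau=\tau'\}$. It is a \emph{supermartingale
system} if moreover $E[\phi(\tau')\mid\G_\tau]\le\phi(\tau)$ whenever
$\tau\le\tau'$.
\end{definition}

We fix an admissible family $\phi$. Its value function is
\[
V(S):=\esssup_{\tau\in\TL_S}E[\phi(\tau)\mid\G_S],\qquad S\in\TL_0 .
\]
Besides the classical theory of processes \cite{DM}, we use the following
results of Lenglart \cite{Len} and El Karoui \cite{EK}. See
\cite[Theorems 2.8 and 2.29, Propositions 2.26 and 2.28]{BB}.

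\begin{proposition}\label{known}
\begin{enumerate}
\item[(i)] (Section theorem.) If $B\in\Lambda$ and $\varepsilon>0$, there is a
$\Lambda$-time $\sigma$ with $\lb\sigma\rb\subset B$ and
$P(\sigma<\infty)\ge P(\pi(B))-\varepsilon$, where $\pi$ is the projection on
$\Omega$.
\item[(ii)] The value function is the smallest supermartingale system above
$\phi$. For each $S$ there are $\tau_k\in\TL_S$ with
$E[\phi(\tau_k)\mid\G_S]\uparrow V(S)$.
\item[(iii)] Every supermartingale system has the form $(Z_\tau)$ for a unique
$\Lambda$-measurable process $Z$. Its paths have left and right limits in
$[0,\infty]$, and $Z_-\ge{}^pZ$ on $(0,T]$.
\end{enumerate}
\end{proposition}

No integrability is needed here. The bounded case applies to $\phi\wedge K$ and
$Z\wedge K$, and one lets $K\to\infty$. The optimizing sequence exists because
the conditional expectations are directed upwards. We call the processes in
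(iii) \emph{$\Lambda$-supermartingales} and write $V_S=V(S)$. Note that
$V_T=\phi(T)$.

The reward itself need not come from a process, even when it is bounded.

\begin{example}
Let $\phi(\tau)=1$ when $\tau$ falls on an atom of its own law, and
$\phi(\tau)=0$ otherwise. This family is admissible. Suppose that $\F_{T/2}$
carries a uniform variable $U$ on $[0,1)$, and that $\phi(\tau)=Z_\tau$ for a
measurable process $Z$. Deterministic times and Fubini's theorem give
$\int_{2T/3}^TZ_t\,dt=T/3$. The predictable times
$\frac T3\big(2+((U+x)\bmod1)\big)$, $x\in[0,1)$, have no atoms, so the same
integral is $0$. Hence no such $Z$ exists.
\end{example}

For $\theta\in\mathcal T_0$ we define the upper limits of the family by
\[
\bphi(\theta-):=\lim_{h\downarrow0}\esssup_{\tau\in\TL_0}
\phi(\tau)\one_{\{\theta-h<\tau<\theta\}},\qquad
\bphi(\theta+):=\lim_{h\downarrow0}\esssup_{\tau\in\TL_0}
\phi(\tau)\one_{\{\theta<\tau<\theta+h\}}.
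\]

\begin{remark}\label{rem:limits}
If $\phi$ comes from a $\Lambda$-measurable process, these are its pathwise
upper limits, by the section theorem applied on intervals with rational ends.

In general, on $\{\theta<T\}$, $\bphi(\theta+)$ is the upper limit of $\phi$
along some nonincreasing sequence of $\Lambda$-times which exceed $\theta$ and
tend to it. Indeed, the essential supremum over a window $(\theta,\theta+h_n)$
is approximated in probability by a maximum over finitely many times. If
$h_{n+1}$ is small enough, none of them lies in $(\theta,\theta+h_{n+1})$,
except with probability $2^{-n}$. Clip these times to
$[\theta+h_{n+1},\theta+h_n]$, cap them at $T$, sort them, concatenate over $n$
and apply the Borel--Cantelli lemma. For predictable $\theta>0$, windows between
terms of an announcing sequence do the same for $\bphi(\theta-)$. Thus, for
families with left and right limits, we recover the limits $\phi(\theta^\pm)$
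of \cite{KQ,BO}.
\end{remark}

\begin{definition}[\cite{EK}]
Let $S\in\TL_0$. A \emph{divided time after $S$} is a quadruple
$\delta=(\theta;H^-,H,H^+)$, where $\theta\in\mathcal T_0$, $\theta\ge S$, and
the three events form a partition of $\Omega$ such that $\theta_{H^-}$ is
predictable, $\theta_H$ is a $\Lambda$-time, $\theta>S$ on $H^-$, and $\theta<T$
on $H^+$.
\end{definition}

For such a $\delta$ and a $\Lambda$-supermartingale $Z$ we put
\begin{align*}
\phi(\delta)&:=\bphi(\theta-)\one_{H^-}+\phi(\theta_H\wedge T)\one_H
+\bphi(\theta+)\one_{H^+},\\
Z_\delta&:=Z_{\theta-}\one_{H^-}+Z_\theta\one_H+Z_{\theta+}\one_{H^+}.
\end{align*}
Since $V$ dominates $\phi$, we have $\phi(\delta)\le V_\delta$. For
$\tau\in\TL_0$ let
\[
\{\tau\prec\delta\}:=\{\tau<\theta\}\cup(\{\tau=\theta\}\cap H^+),
\]
and let $\{\tau\succeq\delta\}$ be its complement. These events lie in
$\G_\tau$, because
$\lb0,\theta\rb\setminus(\lb\theta_{H^-}\rb\cup\lb\theta_H\rb)\in\Lambda$. We
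always have $T\succeq\delta$.

\section{Regularity and the value function}

We begin with optional sampling at a divided time, in a form which needs no
integrability.

\begin{lemma}\label{sampling}
Let $Z$ be a $\Lambda$-supermartingale, $\delta$ a divided time after $S$, and
$\tau\in\TL_S$. Then
\begin{gather}
E[Z_\tau\one_{\{\tau\succeq\delta\}}\mid\G_S]
\le E[Z_\delta\one_{\{\tau\succeq\delta\}}\mid\G_S],\label{sa}\\
E[Z_\tau\one_{\{\tau\prec\delta\}}+Z_\delta\one_{\{\tau\succeq\delta\}}\mid\G_S]
\le Z_S.\label{sb}
\end{gather}
In particular $E[Z_\delta\mid\G_S]\le Z_S$.
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $Z$ is bounded. Let $(a_n)$ be
predictable times announcing $\theta_{H^-}$, and set
\begin{equation}\label{approx}
\delta_n:=S\vee\big(a_n\wedge\theta_H\wedge(\theta+1/n)\wedge T\big)\in\TL_S .
\end{equation}
On $H^-$ we have $\delta_n<\theta$ and $\delta_n\to\theta$. For large $n$,
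$\delta_n=\theta$ on $H$ and $\delta_n=\theta+1/n$ on $H^+$. Hence
$Z_{\tau\wedge\delta_n}\to
Z_\tau\one_{\{\tau\prec\delta\}}+Z_\delta\one_{\{\tau\succeq\delta\}}$. Both
claims follow by passing to the limit in
$E[Z_\tau\mid\G_S]\le E[Z_{\tau\wedge\delta_n}\mid\G_S]\le Z_S$. For the last
assertion take $\tau=T$.
\end{proof}

\begin{lemma}\label{paths}
Suppose $V_0<\infty$. Almost every path of $V$ is bounded and satisfies
$\inf_{s\le t}V_s>0$ for every $t$ with $V_t>0$.
\end{lemma}

\begin{proof}
Sections of $\{V>K\}$ give $P(\sup_tV_t>K)\le V_0/K$. Let $\tau\in\TL_0$. A
section $\sigma$ of $\{V<\varepsilon\}\cap\lb0,\tau\rb$ satisfies
$E[V_\tau\one_{\{\sigma<\infty\}}]\le\varepsilon$. Since $V_\tau$ is integrable,
it follows that $V_\tau=0$ on $\{\inf_{s\le\tau}V_s=0\}$. The process
$\inf_{s<t}V_s$ is adapted and left continuous, hence predictable. So the set
$\{V_t>0,\ \inf_{s<t}V_s=0\}$ is in $\Lambda$, and it is evanescent by the
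section theorem.
\end{proof}

The next selection argument is in the spirit of Doob's separability by stopping
times \cite{Doob}.

\begin{lemma}\label{exhaust}
Let $(g_j)$ be a sequence of random variables. There is a countable set
$\mathcal S\subset\TL_0$ such that every $\tau\in\TL_0$ coincides, almost surely
on $\bigcup_j\{\tau=g_j\}$, with some member of $\mathcal S$.
\end{lemma}

\begin{proof}
For each $j$, the essential union of the events $\{\tau=g_j\}$, $\tau\in\TL_0$,
is attained by countably many $\tau$. Collect all of them.
\end{proof}

The lemma applies to the discontinuity times of a measurable process with finite
left and right limits, since these are covered by a sequence of random
variables.

\begin{definition}
A \emph{stopping region} is a set $\Gamma\in\Lambda$ containing $\lb T\rb$ whose
sections are closed under decreasing limits. Its entry time after $S\in\TL_0$ is
$D_\Gamma(S):=\min\{t\ge S:t\in\Gamma\}$.
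\end{definition}

The graph of $D_\Gamma(S)$ is $\Gamma\cap\lb S,D_\Gamma(S)\rb$, so
$D_\Gamma(S)\in\TL_S$. For any $\Gamma\in\Lambda$, let $R^\Gamma$ be the value
process of the reward $V\one_\Gamma$. Thus $R^\Gamma\le V$, with equality on
$\Gamma$. For a stopping region we have
$V_\tau\one_\Gamma(\tau)\le V_{\tau\vee D_\Gamma(S)}$ for all $\tau\in\TL_S$,
and therefore
\begin{equation}\label{reduite}
R^\Gamma_S=E[V_{D_\Gamma(S)}\mid\G_S].
\end{equation}
For $\lambda\in(0,1)$ put
\[
\A_\lambda:=\{\tau\in\TL_0:\ \lambda V_\tau\le\phi(\tau)\text{ a.s.}\}.
\]
This class contains $T$. By admissibility, it contains every element of $\TL_0$
whose graph is covered by the graphs of countably many of its members.

\begin{lemma}\label{skeleton}
Suppose $V_0<\infty$ and let $\lambda\in(0,1)$. There are
$\sigma_0=T,\sigma_1,\sigma_2,\dots$ in $\A_\lambda$ such that, with
$\Sigma_m:=\bigcup_{k\le m}\lb\sigma_k\rb$ and $U^m:=R^{\Sigma_m}$,
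\[
U^m\uparrow V\ \text{ on }[0,T],\qquad
U^m_+\uparrow V_+\ \text{ on }[0,T),\qquad
\lim_mU^m_-\ge\pV\ \text{ on }(0,T].
\]
\end{lemma}

\begin{proof}
We start with the penalization argument of \cite{Mai,EK}. Let $W\le V$ be the
value function of the family $V_\tau\one_{\{\lambda V_\tau\le\phi(\tau)\}}$. The
supermartingale system $\lambda V+(1-\lambda)W$ dominates $\phi$, hence $V$. So
$W=V$. Given $S$, take an optimizing sequence for $W(S)$ and replace each of its
terms $\tau$ by $T$ on $\{\lambda V_\tau>\phi(\tau)\}$. We obtain times
$\tau_k^S\in\A_\lambda\cap\TL_S$ with $V_S=\sup_kE[V_{\tau_k^S}\mid\G_S]$. If
they all occur among the $\sigma_k$, then the $\Lambda$-supermartingale
$U:=\sup_mU^m$ satisfies $U_S=V_S$.

First include these times for all rational $S$. The resulting $U$ equals $V$
wherever both are continuous. Apply Lemma \ref{exhaust} to the discontinuity
times of $U$ and $V$, and include also the $\tau_k^S$ for $S\in\mathcal S$. This
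can only increase $U$, and now $U_\tau=V_\tau$ for every $\tau\in\TL_0$. The
section theorem gives the first assertion. The third follows from
$U^m_-\ge{}^pU^m\uparrow\pV$.

The second assertion is a form of Meyer's theorem on increasing sequences of
supermartingales. Let $\theta\in\mathcal T_0$ and
$\delta=(\theta;\emptyset,\{\theta=T\},\{\theta<T\})$. By \eqref{sa},
$E[U^m_{(\theta+h)\wedge T}]\le E[U^m_\delta]$ for $h>0$. Let $m\to\infty$ and
then $h\downarrow0$. Fatou's lemma gives $E[V_\delta]\le E[\lim_mU^m_\delta]$.
Since $U^m_\delta\le V_\delta\in L^1$, we get $\lim_mU^m_\delta=V_\delta$. The
right limit processes are optional, and the optional section theorem concludes.
\end{proof}

\begin{lemma}\label{necess}
Suppose $V_0<\infty$. Let $\Gamma\in\Lambda$ contain $\lb T\rb$ and satisfy
$R^\Gamma\ge\alpha V$ for some $\alpha\in(0,1]$. Then, almost surely,
$\pV_t\ge\alpha V_{t-}$ at every $t\in(0,T]$ at which $\Gamma$ does not
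accumulate from the left.
\end{lemma}

\begin{proof}
For $S\in\TL_0$ let $\theta(S):=\inf\{t\ge S:t\in\Gamma\}$. Since
$\Gamma\cap\lb S,\theta(S)\rb\in\Lambda$, the quadruple
$(\theta(S);\emptyset,\{\theta(S)\in\Gamma\},\{\theta(S)\notin\Gamma\})$ is a
divided time after $S$. Let $Y(S)$ be the value of $V$ at this divided time. No
point of $\Gamma\cap[S,T]$ comes strictly before it, so Lemma \ref{sampling}
yields
\begin{equation}\label{sandwich}
\alpha V_S\le R^\Gamma_S\le E[Y(S)\mid\G_S]\le V_S .
\end{equation}
Fix a rational $r\in[0,T)$ and let $M$ be the c\`adl\`ag martingale
$E[Y(r)\mid\F_t]$. On the event $\{r<S\le\theta(r)\}\in\F_{S-}$ we have
$Y(S)=Y(r)$.

For all deterministic $q$ outside a countable set, $M_{q-}=M_q$ a.s., and then
$E[Y(r)\mid\G_q]=M_q$. Using \eqref{sandwich} on a countable dense set of such
$q$, we get $M_-\ge\alpha V_-$ on $\rb r,\theta(r)\rb$. For predictable $S$,
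conditioning \eqref{sandwich} on $\F_{S-}$ gives $M_{S-}\le\pV_S$ on
$\{r<S\le\theta(r)\}$. By predictable section, $M_-\le\pV$ on
$\rb r,\theta(r)\rb$. Finally, every $t$ as in the statement lies in
$(r,\theta(r)]$ for some rational $r$.
\end{proof}

\section{Stopping regions and the Snell envelope system}

\begin{definition}
A stopping region $\Gamma$ is \emph{$\alpha$-optimal} if
$E[\phi(D_\Gamma(S))\mid\G_S]\ge\alpha V_S$ for every $S\in\TL_0$.
\end{definition}

In the following statement, $\pV=V$ when $\Lambda=\mathcal P$.

\begin{theorem}\label{thm:region}
Let $\phi$ be admissible with $V_0<\infty$, and let $0<\alpha<\gamma<1$.
\begin{enumerate}
\item[(i)] There is an $\alpha$-optimal region, covered by the graphs of
countably many times in $\A_\alpha$, whose sections are well ordered and
accumulate only at points of
\[
J:=\{t\in(0,T]:\ \pV_t\le\gamma V_{t-}\}.
\]
\item[(ii)] Every $\alpha$-optimal region accumulates from the left at every
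$t\in(0,T]$ such that $\pV_t<\alpha V_{t-}$.
\end{enumerate}
\end{theorem}

\begin{proof}
An $\alpha$-optimal region satisfies $R^\Gamma\ge\alpha V$ by \eqref{reduite}, so
(ii) follows from Lemma \ref{necess}. To prove (i), choose $\lambda\in(\alpha,1)$
and $\eta\in(0,1-\gamma)$ with
\begin{equation}\label{param}
\lambda\Big(\gamma-\frac{\eta}{1-\gamma}\Big)\ge\alpha,
\end{equation}
and take $\Sigma_m$ and $U^m$ from Lemma \ref{skeleton}. We shall stop at the
dates of $\Sigma_m$, raise $m$ whenever $U^m$ falls below $\gamma V$, and start
afresh at the points of the predictable set $J':=J\cap\{V_->0\}$.

\smallskip\noindent\emph{Step 1: the set $J'$.}
Let $S\in\TL_0$. Let $S<\theta_1\le\theta_2\le\cdots$ be predictable times with
graphs in $J'$, strictly increasing as long as they are finite, and put
$v_i:=E[V_{\theta_i-}\one_{\{\theta_i<\infty\}}\mid\G_S]$. We claim that
\begin{equation}\label{jumps}
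E[V_{\theta_i}\one_{\{\theta_i<\infty\}}\mid\G_S]\le\gamma v_i,
\qquad\sum_iv_i\le\frac{V_S}{1-\gamma}.
\end{equation}
The first inequality holds because $\G_S\subset\F_{\theta_i-}$. For the second,
set $\theta_0:=S$. Apply Lemma \ref{sampling} to
$(\theta_i\wedge T;\{\theta_i<\infty\},\{\theta_i=\infty\},\emptyset)$, which is
a divided time after $\theta_{i-1}\wedge T$. This gives
\begin{align*}
E[V_{\theta_{i-1}\wedge T}\mid\G_S]
&\ge E[V_{\theta_i\wedge T}
+(V_{\theta_i-}-V_{\theta_i})\one_{\{\theta_i<\infty\}}\mid\G_S]\\
&\ge E[V_{\theta_i\wedge T}\mid\G_S]+(1-\gamma)v_i ,
\end{align*}
and it remains to sum over $i$.

Let $c>0$, and suppose that $J'\cap\{V_->c\}$ is infinite with probability
$p>0$. For every $k$, repeated predictable sections give $k$ times with disjoint
graphs in this set, each finite with probability at least $p/2$. After sorting
them, \eqref{jumps} with $S=0$ gives $kcp/2\le V_0/(1-\gamma)$, which fails for
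large $k$. So this set is almost surely finite. By Lemma \ref{paths},
\begin{equation}\label{finite}
V_{t-}>0\quad\Longrightarrow\quad J\cap(0,t]=J'\cap(0,t]\ \text{ is finite}.
\end{equation}
We may thus define $\rho(S)$ as the first point of $J'$ in $(S,T]$, or $\infty$
if there is none. Its graph $J'\cap\,\rb S,\rho(S)\rb$ is predictable. Put
$\rho_0:=0$ and $\rho_{i+1}:=\rho(\rho_i\wedge T)$, and call the intervals
$[\rho_i,\rho_{i+1})\cap[0,T]$ \emph{blocks}. They cover $0$ and every $t$ with
$V_{t-}>0$. In particular they cover $\{V>0\}$.

\smallskip\noindent\emph{Step 2: the region.}
Define
\[
\mu_t:=\begin{cases}
\min\{m:U^m_t\ge\gamma V_t\},&t\notin J',\\
\min\{m:U^m_t\ge(1-\eta)V_t\},&t\in J'.
\end{cases}
\]
This process is finite and $\Lambda$-measurable. For $t$ in the $i$-th block set
$N_t:=\sup_{\rho_i\le s\le t}\mu_s$. The supremum over $[\rho_i,t)$ is adapted
and left continuous, so $N$ is $\Lambda$-measurable on each block.

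We show that $\mu$ is bounded on a right neighbourhood of each $s<T$. If
$V_{s+}=0$, then $V=0$ and $\mu=0$ on $(s,T]$ by Lemma \ref{paths}. Otherwise
$U^m_{s+}>(1-\eta)V_{s+}$ for some $m$, and $\mu\le m$ just after $s$.

Next, $\mu$ is bounded on a left neighbourhood of each $s\in(0,T]\setminus J$.
Indeed, $\lim_mU^m_{s-}\ge\pV_s>\gamma V_{s-}$, so for some $m$ we have
$U^m>\gamma V$ just before $s$. Moreover $V_{s-}\ge\pV_s>0$, so by
\eqref{finite} there is no point of $J'$ just before $s$.

If $V_{t-}>0$ and $t$ lies in the $i$-th block, then $(\rho_i,t]$ does not meet
$J$. By compactness of $[\rho_i,t]$ we get $N_t<\infty$. Also
$N_0=\mu_0<\infty$. We can now define
\[
\Gamma:=\lb T\rb\cup\{(\omega,t):V_t>0,\ t\in\Sigma_{N_t}\}\in\Lambda .
\]
For $t$ and $i$ as above, $\Gamma\cap[\rho_i,t]$ is contained in $\Sigma_{N_t}$
and is therefore finite. If $t\in(0,T]\setminus J$, then $V_{t-}>0$ and
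$\rho_i<t$, so $\Gamma$ does not accumulate at $t$ from the left.

Nor does $\Gamma$ accumulate from the right at any $s<T$. If $V_{s+}=0$, then
$\Gamma\cap(s,T)$ is empty. If $V_{s+}>0$, apply the finiteness just proved to
some $t>s$ in the block of $s$ with $V_{t-}>0$. Thus the sections of $\Gamma$
are well ordered, and $\Gamma$ is a stopping region of the required form.

\smallskip\noindent\emph{Step 3: the loss.}
Let $L:=V-R^\Gamma$, so that $0\le L\le V$ and $L=0$ on $\Gamma$. Fix
$S\in\TL_0$ and put $\kappa:=D_\Gamma(S)\wedge\rho(S)$. Since
$D_\Gamma(\kappa)=D_\Gamma(S)$, \eqref{reduite} gives
\[
R^\Gamma_S=E[R^\Gamma_\kappa\mid\G_S]
\ge E[V_\kappa\mid\G_S]-E[L_{\rho(S)}\one_{\{\rho(S)<\infty\}}\mid\G_S].
\]
Let $d\in\TL_S$ be equal to $D_{\Sigma_m}(S)$ on $\{\mu_S=m\}$. On
$\{V_d>0,\ d<\rho(S)\}$, the times $S$ and $d$ lie in the same block, so
$N_d\ge\mu_S$ and $d\in\Gamma$. Hence $\kappa\le d$ on $\{V_d>0\}$, and
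\[
U^{\mu_S}_S=E[V_d\mid\G_S]\le E[V_{d\vee\kappa}\mid\G_S]\le E[V_\kappa\mid\G_S].
\]
Combining the two displays,
\begin{equation}\label{loss}
L_S\le V_S-U_S^{\mu_S}+E[L_{\rho(S)}\one_{\{\rho(S)<\infty\}}\mid\G_S].
\end{equation}
The difference $V_S-U^{\mu_S}_S$ is at most $(1-\gamma)V_S$, and at most
$\eta V_S$ on $\{S\in J'\}$. Iterate \eqref{loss} along $\theta_1:=\rho(S)$ and
$\theta_{i+1}:=\rho(\theta_i\wedge T)$. By the first part of \eqref{jumps},
\[
L_S\le(1-\gamma)V_S+\eta\sum_{i<k}v_i+v_k\qquad\text{for every }k.
\]
The second part now gives $L_S\le\big(1-\gamma+\eta/(1-\gamma)\big)V_S$. Finally
$D_\Gamma(S)\in\A_\lambda$. So \eqref{reduite} and \eqref{param} yield
$E[\phi(D_\Gamma(S))\mid\G_S]\ge\lambda R^\Gamma_S\ge\alpha V_S$.
\end{proof}

As a consequence, we obtain the threshold below which finitely many random dates
suffice.

\begin{corollary}
Suppose $V_0<\infty$ and $\phi(T)>0$ a.s., and let
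\[
\alpha^*:=\sup\{c\in[0,1]:\ \pV\ge cV_-\text{ on }(0,T]\}.
\]
For $\alpha\in(0,1)$, an $\alpha$-optimal region with almost surely finite
sections exists if $\alpha<\alpha^*$, and does not exist if $\alpha>\alpha^*$.
Moreover $\alpha^*=1$ if $\bphi(\tau-)\le E[\phi(\tau)\mid\F_{\tau-}]$ for every
predictable $\tau$ with values in $(0,T]$.
\end{corollary}

\begin{proof}
By Lemma \ref{paths}, $V_->0$ everywhere. If $\alpha<\gamma<\alpha^*$, the set
$J$ is empty, so the region of Theorem \ref{thm:region}(i) is finite. The case
$\alpha>\alpha^*$ follows from part (ii).

For the last claim fix $\tau$. On $\{\bphi(\tau-)=V_{\tau-}\}$ the hypothesis
gives $V_{\tau-}\le\pV_\tau$. Now let $\lambda\in(0,1)$ be rational, and let
$\Sigma=\bigcup_m\Sigma_m$ be given by Lemma \ref{skeleton}, so that
$R^\Sigma=V$. On $\{\bphi(\tau-)<\lambda V_{\tau-}\}$, the set $\Sigma$ cannot
accumulate at $\tau$ from the left. Lemma \ref{necess} with $\alpha=1$ gives
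$V_{\tau-}\le\pV_\tau$ there too. These events cover $\Omega$, and predictable
section concludes.
\end{proof}

By Remark \ref{rem:limits}, when $\Lambda=\mathcal P$ the last hypothesis holds
for every family which is left upper semicontinuous along predictable times.

\section{Representation of the value and optimality criterion}

We return to an arbitrary admissible family, so $V$ may be infinite. Fix
$S\in\TL_0$. For rational $\alpha\in(0,1)$, consider the penalized times of
\cite{Mai,KQ,BO} and their limit:
\[
\tau^\alpha(S):=\essinf\,(\A_\alpha\cap\TL_S)
=\essinf_{\tau\in\A_\alpha}\big(\tau_{\{\tau\ge S\}}\wedge T\big),
\qquad\hat\tau(S):=\lim_{\alpha\uparrow1}\uparrow\tau^\alpha(S).
\]
The class $\A_\alpha\cap\TL_S$ is stable under minima. So $\tau^\alpha(S)$ is
the limit of a nonincreasing sequence $(\sigma^\alpha_k)_k$ in this class, and
it is a stopping time. For every $\tau\in\TL_0$,
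\begin{equation}\label{local}
\tau\ge\tau^\alpha(S)\quad\text{on }\{\tau\ge S,\ \alpha V_\tau\le\phi(\tau)\},
\end{equation}
as one sees by replacing $\tau$ with $T$ off this event.

We omit $S$ when no confusion is possible. The time $\hat\tau$ need not be a
$\Lambda$-time, so $\phi(\hat\tau)$ may be undefined. We give a meaning to the
event $\{\phi(\hat\tau)=V_{\hat\tau}\}$ by letting $C$ be the essential union of
the events $\{\tau=\hat\tau,\ \phi(\tau)=V_\tau\}$, $\tau\in\TL_0$. Put
\[
H^-:=\bigcap_\alpha\{\tau^\alpha<\hat\tau\},\qquad H:=C\setminus H^-,\qquad
H^+:=(H^-\cup C)^c,
\]
and $\delta(S):=(\hat\tau;H^-,H,H^+)$. If $\phi$ comes from a
$\Lambda$-measurable process, the section theorem identifies $\tau^\alpha(S)$
with the d\'ebut of $\{\alpha V\le\phi\}$ after $S$. Then $\delta(S)$ is
El Karoui's divided time \cite[Proposition 2.35]{BB}. We write
$\alpha_n:=n/(n+1)$.

\begin{lemma}\label{key}
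Let $\mathcal C\subset\TL_S$ be countable. For almost every $\omega$ the
following holds. If $(\tau_k)$ is a sequence in $\mathcal C$, possibly depending
on $\omega$, such that $\phi(\tau_k)\ge c_kV_{\tau_k}$ at $\omega$ with
$c_k\to1$, then $\liminf_k\tau_k\ge\hat\tau$. Moreover, for large $k$,
$\tau_k\ge\hat\tau$ if $\omega\in H$, and $\tau_k>\hat\tau$ if $\omega\in H^+$.
\end{lemma}

\begin{proof}
Only countably many null sets are involved below. By \eqref{local}, for each
$\alpha$ we have $\tau_k\ge\tau^\alpha$ for large $k$. This proves the first
claim. Off $H^-$ we have $\tau^\alpha=\hat\tau$ for some $\alpha$, so
$\tau_k\ge\hat\tau$ for large $k$. Suppose that $\tau_k=\hat\tau$ for infinitely
many $k$. By admissibility the corresponding $\phi(\tau_k)$ share one value,
which must be $V_{\hat\tau}$. Then $\omega\in C$, so $\omega\notin H^+$.
\end{proof}

\begin{lemma}\label{contact}
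The quadruple $\delta(S)$ is a divided time after $S$, and
$\phi(\delta(S))=V_{\delta(S)}$.
\end{lemma}

\begin{proof}
The graph of $\hat\tau_{H^-}$ is the predictable set
$\bigcap_\alpha\,\rb\tau^\alpha,\hat\tau\rb$, and $\hat\tau>S$ on $H^-$. Write
$C=\bigcup_k(\{\tau_k=\hat\tau\}\cap A_k)$, where
$A_k=\{\phi(\tau_k)=V_{\tau_k}\}$. By \eqref{local},
\[
\lb\hat\tau_C\rb=\lb S,\hat\tau\rb\cap\bigcup_k\lb(\tau_k)_{A_k}\rb\in\Lambda .
\]
So $\hat\tau_H$ is a $\Lambda$-time, and admissibility gives
$\phi(\hat\tau_H\wedge T)=V_{\hat\tau}$ on $H$. Since $\phi(T)=V_T$, we have
$\{\hat\tau=T\}\subset C$, so $\hat\tau<T$ on $H^+$.

For given $\omega$ and $n$, choose $k$ such that
$\sigma_k^{\alpha_n}<\hat\tau+1/n$, and also $\sigma_k^{\alpha_n}<\hat\tau$ if
$\omega\in H^-$. By Lemma \ref{key} these times tend to $\hat\tau$, strictly
from the left on $H^-$ and strictly from the right on $H^+$. At the $n$-th of
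them $\phi\ge\alpha_nV$. Hence $\bphi(\hat\tau-)\ge V_{\hat\tau-}$ on $H^-$ and
$\bphi(\hat\tau+)\ge V_{\hat\tau+}$ on $H^+$. The opposite inequalities always
hold.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\phi$ be any admissible family with values in $[0,\infty]$, and let
$S\in\TL_0$. Put
\[
\beta_K(S):=\esssup_{\tau\in\TL_S}
E\big[\phi(\tau)\one_{\{\phi(\tau)>K,\ \tau\prec\delta(S)\}}\,\big|\,\G_S\big],
\qquad\beta(S):=\lim_{K\to\infty}\downarrow\beta_K(S).
\]
Then, in $[0,\infty]$,
\[
V(S)=E[\phi(\delta(S))\mid\G_S]+\beta(S)\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Write $\delta=\delta(S)$ and $Y=\phi(\delta)=V_\delta$. For $\tau\in\TL_S$ let
\[
Y^K(\tau):=\phi(\tau)\one_{\{\phi(\tau)\le K,\ \tau\prec\delta\}}
+Y\one_{\{\tau\succeq\delta\}}\le K+Y .
\]
Since $\phi(\tau)\le V_\tau$, inequality \eqref{sa} gives
\begin{equation}\label{upper}
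E[\phi(\tau)\mid\G_S]\le E[Y^K(\tau)\mid\G_S]
+E[\phi(\tau)\one_{\{\phi(\tau)>K,\ \tau\prec\delta\}}\mid\G_S].
\end{equation}
In particular $V_S\le K+E[Y\mid\G_S]+\beta_K(S)$ for all $K$. This proves the
theorem on $\{V_S=\infty\}$. It remains to work on $A:=\{V_S\le c\}\in\G_S$ for
a constant $c$. By Lemma \ref{sampling}, $Y\one_A$ is integrable.

\smallskip\noindent\emph{Upper bound.}
Let $(\tau_k)$ be an optimizing sequence for $V(S)$. Then
\[
0\le E[\one_A(V_{\tau_k}-\phi(\tau_k))]
\le E[\one_A(V_S-E[\phi(\tau_k)\mid\G_S])]\to0 .
\]
After passing to a subsequence, $V_{\tau_k}-\phi(\tau_k)\to0$ a.s.\ on $A$. We
claim that this implies
\begin{equation}\label{limsup}
\limsup_kY^K(\tau_k)\le Y\quad\text{on }A.
\end{equation}
Fix $\omega$. We need only consider subsequences along which
$\tau_k\prec\delta$ and $\phi(\tau_k)\to\ell\in(0,K]$. Along such a subsequence
$\phi(\tau_k)/V_{\tau_k}\to1$. By Lemma \ref{key}, $\omega$ lies in $H^-$ and
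$\tau_k$ tends to $\hat\tau$ strictly from the left. So
$\ell=V_{\hat\tau-}=Y$, which proves \eqref{limsup}. We insert $\tau_k$ in
\eqref{upper} and use Fatou's lemma with the bound $K+Y$. This gives
$V_S\le E[Y\mid\G_S]+\beta_K(S)$ on $A$. Now let $K\to\infty$.

\smallskip\noindent\emph{Lower bound.}
Let $\tau\in\TL_S$ and $B:=\{\phi(\tau)>K\}$, so that $P(B\mid\G_S)\le V_S/K$.
We apply \eqref{sb} to $\tau_B\wedge T$, noting that
$\{\tau_B\wedge T\prec\delta\}=B\cap\{\tau\prec\delta\}$. For every $b>0$ we
obtain, on $A$,
\begin{align*}
V_S&\ge E[\phi(\tau)\one_{B\cap\{\tau\prec\delta\}}+Y\one_{B^c}\mid\G_S]\\
&\ge E[\phi(\tau)\one_{B\cap\{\tau\prec\delta\}}\mid\G_S]
+E[Y\wedge b\mid\G_S]-bc/K .
\end{align*}
Take the essential supremum over $\tau$, let $K\to\infty$, and then let
$b\to\infty$.
\end{proof}

The divided time is a limit of ordinary stopping rules, and these can be chosen
independently of $S$.

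\begin{theorem}\label{thm:approx}
Suppose $V_0<\infty$. There are $\alpha_n^2$-optimal regions $\Gamma_n$ with
well ordered sections whose entry times $D_n:=D_{\Gamma_n}$ satisfy, for every
$S\in\TL_0$, almost surely,
\[
D_n(S)\to\hat\tau(S),\qquad\phi(D_n(S))\to\phi(\delta(S)),\qquad
E\big[\,|\phi(D_n(S))-\phi(\delta(S))|\,\big|\,\G_S\big]\to\beta(S).
\]
\end{theorem}

\begin{proof}
The second expression for $\tau^\alpha$ shows that
$\tau^\alpha(S)\le\tau^\alpha(S')$ on $\{S\le S'\}$. By \eqref{local}, equality
holds on $\{S\le S'\le\tau^\alpha(S)\}$. Hence
\begin{equation}\label{flow}
\hat\tau(S)\le\hat\tau(S')\ \text{ on }\{S\le S'\},\qquad
\delta(S)=\delta(S')\ \text{ on }\{S=S'\}\cup\{S\le S'<\hat\tau(S)\}.
\end{equation}
For rational $r$ let $g_r:=\sup\{q\in\mathbb Q\cap[0,T]:\hat\tau(q)\le r\}$,
with $\sup\emptyset=0$. Apply Lemma \ref{exhaust} to the $g_r$ and to the
discontinuity times of $V$. Add $T$ and the rationals of $[0,T]$ to the
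resulting set, and enumerate it as $\{S_1,S_2,\dots\}$.

For each $j$ and $n$, choose $\tau_{j,n}\in\A_{\alpha_n}\cap\TL_{S_j}$ such that,
outside an event of probability $2^{-n}$,
\[
\tau_{j,n}<\hat\tau+1/n,\qquad\tau_{j,n}<\hat\tau\ \text{ on }H^-,\qquad
\tau_{j,n}\le\hat\tau\ \text{ on }H,
\]
where $\hat\tau$, $H^-$ and $H$ refer to $S_j$. The time
$\sigma_k^{\alpha_n}\wedge\hat\tau_H$ has these properties for large $k$. Take an
$\alpha_n$-optimal region from Theorem \ref{thm:region}(i), and let $\Gamma_n$
be its union with the graphs of $\tau_{1,n},\dots,\tau_{n,n}$. Then
$R^{\Gamma_n}\ge\alpha_nV$ and $D_n(S)\in\A_{\alpha_n}$ for all $S$. So
$\Gamma_n$ is $\alpha_n^2$-optimal, and $D_n(S)\ge\tau^{\alpha_n}(S)$. In view of
Lemma \ref{contact}, the first two limits reduce to
\begin{equation}\label{conv}
D_n(S)\to\hat\tau(S)\quad\text{and}\quad V_{D_n(S)}\to V_{\delta(S)} .
\end{equation}

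For $S=S_j$ we have $D_n(S)\le\tau_{j,n}$ when $n\ge j$. By the Borel--Cantelli
lemma and Lemma \ref{key}, $D_n(S)$ tends to $\hat\tau$ strictly from the left on
$H^-$, is eventually equal to $\hat\tau$ on $H$, and tends to it strictly from
the right on $H^+$. This gives \eqref{conv}. For general $S$ we distinguish
three events.

On $\bigcup_j\{S=S_j\}$, \eqref{conv} follows from \eqref{flow}.

On $\{S<\hat\tau(S)\}$, take a rational $r$ with $S<r<\hat\tau(S)$. Then
$\delta(S)=\delta(r)$. For large $n$ we have
$D_n(S)\ge\tau^{\alpha_n}(S)>r$, so $D_n(S)=D_n(r)$. Thus \eqref{conv} holds.

On the remaining event, $\hat\tau(S)=S\in(0,T)$, the path of $V$ is continuous at
$S$, and $S\ne g_r$ for all $r$. Let $r>S$ be rational. By \eqref{flow},
$g_r\ge S$, and hence $g_r>S$. So there is a rational $q>S$ with
$\hat\tau(q)\le r$, and $\limsup_nD_n(S)\le\lim_nD_n(q)\le r$. Thus
$D_n(S)\to S$, and \eqref{conv} follows by continuity.

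For the third limit write $X_n=\phi(D_n(S))$, $Y=\phi(\delta(S))$ and
$|X_n-Y|=X_n-Y+2(Y-X_n)^+$. Since $E[X_n\mid\G_S]\to V_S$, dominated convergence
and Theorem \ref{thm:main} complete the proof.
\end{proof}

Call a sequence $(\tau_k)$ in $\TL_S$ \emph{maximizing} if
$E[\phi(\tau_k)]\to E[V_S]$.

\begin{corollary}[Optimality criterion]\label{cor:criterion}
Suppose $V_0<\infty$ and let $S\in\TL_0$. Then
\begin{equation}\label{mass}
E[\beta(S)]=\min_{(\tau_k)\ \mathrm{maximizing}}\ \lim_{K\to\infty}
\liminf_{k\to\infty}E[\phi(\tau_k)\one_{\{\phi(\tau_k)>K\}}],
\end{equation}
and the following assertions are equivalent.
\begin{enumerate}
\item[(a)] $V(S)=E[\phi(\delta(S))\mid\G_S]$.
\item[(b)] The family $\{\phi(\tau)\one_{\{\tau\prec\delta(S)\}}:\tau\in\TL_S\}$
is uniformly integrable.
\item[(c)] Some maximizing sequence has uniformly integrable rewards.
\item[(d)] Some divided time $\delta'$ after $S$ satisfies
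$E[\phi(\delta')]=E[V_S]$.
\end{enumerate}
In particular, (a) holds for every uniformly integrable admissible family.
\end{corollary}

\begin{proof}
Let $\delta=\delta(S)$ and $Y=\phi(\delta)$. Fix $K$ and a maximizing sequence.
Then $V_{\tau_k}-\phi(\tau_k)\to0$ in $L^1$. Pass to a subsequence which realizes
the lower limit in \eqref{mass} and along which this convergence is almost sure.
By \eqref{upper} and \eqref{limsup}, this lower limit is at least
$E[V_S]-E[Y]=E[\beta(S)]$. For $\tau_k=D_k(S)$ it equals
$E[V_S]-E[Y\one_{\{Y\le K\}}]$ whenever $P(Y=K)=0$. This proves \eqref{mass}, and
hence that (c) implies (a). Theorem \ref{thm:approx} and Scheff\'e's lemma show
that (a) implies (c).

The variable $\beta_K(S)\le V_S$ is the value at $S$ of an admissible family. By
Proposition \ref{known}(ii),
\[
E[\beta_K(S)]=\sup_{\tau\in\TL_S}
E[\phi(\tau)\one_{\{\phi(\tau)>K,\ \tau\prec\delta\}}].
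\]
So (b) is equivalent to $\beta(S)=0$, that is, to (a).

Clearly (a) implies (d). Assume (d), and let $\theta'$ be the time component of
$\delta'$. Lemma \ref{sampling} forces $\phi(\delta')=V_{\delta'}$. The essential
suprema defining $\phi(\delta')$ are attained on a countable set of times, which
we may take in $\TL_S$. On $\{V_{\delta'}>0\}$, this set contains a sequence
along which $\phi/V\to1$ and which approaches $\theta'$ as $\delta'$ prescribes:
from the left, at $\theta'$ itself, or from the right. By Lemma \ref{key}, on
this event $\delta'$ is not earlier than $\delta$, for the order in which
$t-<t<t+$.

Let $\delta_n$ and $\delta_n'$ be the approximations \eqref{approx}, and let
$Z=V\wedge K$. Then $Z_{\delta_n\vee\delta'_n}\to Z_{\delta'}$ on
$\{V_{\delta'}>0\}$. Therefore
\[
E[Z_{\delta'}]\le\liminf_nE[Z_{\delta_n\vee\delta_n'}]
\le\lim_nE[Z_{\delta_n}]=E[Z_\delta].
\]
Letting $K\to\infty$ gives $E[V_S]\le E[Y]$, which yields (a).
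\end{proof}

We end with a continuous time version of the classical doubling example
(cf.\ \cite{CRS}). It shows that $\beta$ can carry the whole value, and that the
relative error in Theorem \ref{thm:region} cannot be replaced by an absolute one.

\begin{example}\label{ex:defect}
Let $\Lambda=\mathcal P$ and $t_n=T(1-2^{-n})$ for $n\ge0$. Let
$\xi_1,\xi_2,\dots$ be independent and uniform on $\{0,2\}$, and let the
filtration reveal $\xi_n$ at time $t_n$. Put
$M_t=\prod_{n\ge1:\,t_n\le t}\xi_n$. This process vanishes from the time
$\nu=\min\{t_n:\xi_n=0\}<T$ onwards. Let $w\ge0$ be continuous on $[0,T)$, with
$w(t_n)=0$ and with maximum $1-1/(n+2)$ on $[t_n,t_{n+1}]$, attained at $s_n$.
Set $\phi_t=w(t)M_t$ for $t<T$, and $\phi_T=0$.

The reward has continuous paths. It is also right continuous in expectation
along stopping times. Indeed, along a decreasing sequence of such times $M$ is a
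reversed supermartingale bounded in $L^1$, hence uniformly integrable.

By Fatou's lemma applied to the bounded martingales $M_{\cdot\wedge t_n}$, the
process $M_-$ (with $M_{0-}=1$) is a $\mathcal P$-supermartingale. It dominates
$\phi$, and stopping at $S\vee s_n$ shows that $V=M_-$. In particular $V_0=1$. On
$[0,\nu]$ the ratio $\phi/V=w$ stays away from $1$, and on $(\nu,T]$ both
processes vanish. Thus $\hat\tau(0)=\nu$, $H^+=\Omega$ and $\phi(\delta(0))=0$.
So \eqref{old} fails at $S=0$, and $\beta(0)=1$.

Finally, $V-\phi\ge\min_n2^n/(n+2)=1/2$ on $[0,\nu]$. Suppose that a stopping
region satisfies $E[\phi(D_\Gamma(S))\mid\F_{S-}]\ge V_S-\varepsilon$ for all
predictable $S$, with $\varepsilon<1/2$. The choice $S=D_\Gamma(0)$ forces
$D_\Gamma(0)>\nu$. The choice $S=0$ then gives $0\ge1-\varepsilon$, which is
false.
\end{example}

\begin{thebibliography}{99}
\small
\bibitem{BB} P.~Bank and D.~Besslich, On Lenglart's theory of
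Meyer-$\sigma$-fields and El Karoui's theory of optimal stopping,
arXiv:1810.08485.
\bibitem{BKX} E.~Bayraktar, C.~Kardaras and H.~Xing, Strict local martingale
deflators and pricing American call-type options, arXiv:0908.1082.
\bibitem{BS} J.-M.~Bismut and B.~Skalli, Temps d'arr\^et optimal, th\'eorie
g\'en\'erale des processus et processus de Markov, \emph{Z. Wahrsch. Verw.
Gebiete} 39 (1977).
\bibitem{BO} S.~Bouhadou and Y.~Ouknine, Optimal stopping in general predictable
framework, arXiv:1812.01759.
\bibitem{CRS} Y.~S.~Chow, H.~Robbins and D.~Siegmund, \emph{Great Expectations:
The Theory of Optimal Stopping}, Houghton Mifflin, 1971.
\bibitem{DL} C.~Dellacherie and E.~Lenglart, Sur des probl\`emes de
r\'egularisation, de recollement et d'interpolation en th\'eorie des processus,
\emph{S\'eminaire de Probabilit\'es XVI}, Lecture Notes in Math. 920, 1982.
\bibitem{DM} C.~Dellacherie and P.-A.~Meyer, \emph{Probabilities and Potential},
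Chapters I--VIII, North-Holland, 1978 and 1982.
\bibitem{Doob} J.~L.~Doob, Stochastic process measurability conditions,
\emph{Ann. Inst. Fourier} 25 (1975), 163--176.
\bibitem{DS} L.~E.~Dubins and W.~D.~Sudderth, Persistently
$\varepsilon$-optimal strategies, \emph{Math. Oper. Res.} 2 (1977).
\bibitem{EK} N.~El Karoui, Les aspects probabilistes du contr\^ole stochastique,
\emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX}, Lecture Notes in
Math. 876, 1981.
\bibitem{EOO} B.~Elmansouri, A.~Ouknine and Y.~Ouknine, Reflected backward
stochastic differential equations on Meyer $\sigma$-fields and nonlinear optimal
stopping, arXiv:2612.12983.
\bibitem{GIOQ} M.~Grigorova, P.~Imkeller, Y.~Ouknine and M.-C.~Quenez, Optimal
stopping with $f$-expectations: the irregular case, arXiv:1611.09179.
\bibitem{KKN} C.~Kardaras, D.~Kreher and A.~Nikeghbali, Strict local martingales
and bubbles, arXiv:1108.4177.
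\bibitem{KQ} M.~Kobylanski and M.-C.~Quenez, Optimal stopping in a general
framework, arXiv:1009.3862.
\bibitem{Len} E.~Lenglart, Tribus de Meyer et th\'eorie des processus,
\emph{S\'eminaire de Probabilit\'es XIV}, Lecture Notes in Math. 784, 1980.
\bibitem{Mai} M.~A.~Maingueneau, Temps d'arr\^et optimaux et th\'eorie
g\'en\'erale, \emph{S\'eminaire de Probabilit\'es XII}, Lecture Notes in Math.
649, 1978.
\bibitem{Mer} J.-F.~Mertens, Th\'eorie des processus stochastiques g\'en\'eraux,
applications aux surmartingales, \emph{Z. Wahrsch. Verw. Gebiete} 22 (1972).
\bibitem{Orn} D.~Ornstein, On the existence of stationary optimal strategies,
\emph{Proc. Amer. Math. Soc.} 20 (1969), 563--569.
\bibitem{PP} T.~Pennanen and A.-P.~Perkki\"o, Optimal stopping without Snell
envelopes, arXiv:1812.04112.
\end{thebibliography}

\end{document}
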